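# Random-step Hamiltonian descent: accelerating Frank–Wolfe and fictitious play on every convex set

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian descent is an affine invariant differential equation that drives the duality gap of a convex problem to zero at a rate independent of smoothness. Its explicit discretizations lose that independence, because the errors of successive steps add up. We show that suitably randomized steps stop this accumulation. The resulting methods are affine invariant and store a constant number of vectors. The first is a variant of fictitious play in which a biased coin decides who moves. In every continuous convex–concave game on $n$-dimensional convex bodies, its last iterate has gap $O(n\log k/k)$ after $k$ rounds. The second is a Frank–Wolfe method with momentum. For an objective with curvature constant $C$ on an arbitrary convex body, its last iterate has error $\tilde O(nC/k^2)$, where the classical rate is $C/k$. It needs no strong convexity of the objective or the set, and no away steps. Finally, we prove that both rates are optimal in $n$ and $k$, up to logarithms, among all methods that average one oracle answer into their iterate at each step. For the cumulative gap in games, the bounds match up to an absolute constant.

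## 1 Introduction and prior work

A Hamiltonian flow conserves energy, and it also conserves volume. Convergence proofs in optimization usually rely on the first property. In this paper we use both.

O'Donoghue and Maddison [1] proposed minimizing a sum of convex functions $h(y)+g(y)$ by following
$$
\dot y=\nabla g^*(q)-y,\qquad \dot q=-\nabla h(y)-q, \tag{1}
$$
where $g^*$ is the conjugate of $g$ and we have absorbed their data matrix into $h$. They showed that this flow is affine invariant and that a duality gap decays along it like $e^{-t}$. Their analysis of the explicit discretization uses Euclidean smoothness constants, and they asked for a tighter one under affine invariant assumptions.

We ask how fast any discretization of this kind can be. Explicit discretizations of (1) produce *averaging sequences*
$$
y^{k+1}=(1-\lambda_k)y^k+\lambda_k s^k,\qquad s^k=\nabla g^*(q^k),\quad \lambda_k\in[0,1]. \tag{2}
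$$
When $g$ is the indicator of a set, $\nabla g^*$ is a linear optimization oracle and (2) is the Frank–Wolfe update. Suppose that $g$ has a compact domain in $\mathbb R^n$, and that a step of length $\lambda$ has linearization error at most $C\lambda^p$, where $1\le p\le2$. The usual analysis adds up about $k$ errors of size $Ck^{-p}$ and obtains the rate $Ck^{1-p}$. We show that for large $k$ the best possible rate is
$$
\tilde\Theta\big(nC\,k^{-p}\big),
$$
where the tilde hides logarithms. Theorem 1 attains this rate with $p=1$ in all continuous convex–concave games. Theorem 2 attains it for every $p$, and Theorem 3 is the lower bound.

For the Frank–Wolfe method [2], the affine invariant rate $C/k$ is presented in [3]. Versions with averaged gradients or general $p$ appear in [4, 5, 6]. That rate is optimal when $k$ is at most a constant fraction of $n$ [3, 4], and with exact line search it is essentially sharp in fixed dimension too [7]. Faster rates are known under extra structure, such as strongly convex sets [8], or polytopes combined with growth conditions on the objective [9, 10]. We know of no earlier averaging method with an exponent better than $1$ on all convex sets of a given dimension. Cutting-plane methods converge linearly, but they maintain order $n^2$ numbers and do not have the form (2).

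In games, (1) is the best-response dynamics, whose exponential decay is due to Harris [11] and to Hofbauer and Sorin [12]. Its standard discretization is fictitious play, which converges [13] but can do so at an arbitrarily slow polynomial rate [14, 15, 16]. Perturbing the best responses gives the rate $k^{-1/2}$ in bilinear games [17]. Frank–Wolfe methods for saddle points and variational inequalities are studied in [18, 19, 20].

Our technique borrows from sampling. Moving along a line until the energy has risen by an exponential random amount is the rule behind the bouncy particle sampler [21, 22]. Jump processes that approximate a Hamiltonian flow and preserve its Gibbs measure exactly are constructed in [23]. Exponential step lengths have been used in optimization in [24, 25], and the form of Theorem 1 was suggested by Jarzynski's identity [26]. We do not need any mixing estimate.

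### 1.1 Best responses and the duality gap

We begin with a general saddle point problem and return to composite objectives in Section 3. A convex body is a compact convex set with nonempty interior.

**Assumption 1.**
- $\mathcal U$ and $\mathcal W$ are convex bodies, each of dimension between $1$ and $N$.
- $\mathcal L:\mathcal U\times\mathcal W\to\mathbb R$ is continuous, convex in $u$ and concave in $w$.
- $U(w)\in\arg\min_u\mathcal L(u,w)$ and $W(u)\in\arg\max_w\mathcal L(u,w)$ are Borel maps.

Apart from measurability, the maps $U$ and $W$ may break ties in any way. For $z=(u,w)\in\mathcal Z=\mathcal U\times\mathcal W$, define
$$
f(u)=\mathcal L(u,W(u)),\qquad d(w)=\mathcal L(U(w),w),\qquad c(z)=\mathcal L(U(w),W(u)).
$$
Our Hamiltonian is the full duality gap $\mathcal H(z)=f(u)-d(w)$, which is continuous, convex and nonnegative. We split it as
$$
a=c-f,\qquad b=d-c,\qquad a+b=-\mathcal H. \tag{3}
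$$
We write $|\mathcal Z|$ for the volume of $\mathcal Z$, and $x_+=\max(x,0)$.

## 2 Hamiltonian descent with random steps

The flow $\dot u=U(w)-u$, $\dot w=W(u)-w$ splits into two parts that can each be solved exactly, because a player's best response stays fixed while that player moves. For $t\ge0$ define the primal and dual steps
$$
\Phi_t(u,w)=\Big(\frac{u+tU(w)}{1+t},\,w\Big),\qquad
\Psi_t(u,w)=\Big(u,\,\frac{w+tW(u)}{1+t}\Big).
$$
For $t'<t$ we have
$$
\Phi_t=\Phi_{(t-t')/(1+t')}\circ\Phi_{t'}, \tag{4}
$$
and likewise for $\Psi$. The following lemma is the usual Lyapunov calculation for best-response dynamics, written for a finite step.

**Lemma 1.** *For all $z\in\mathcal Z$ and $t\ge0$,*
$$
\mathcal H(\Phi_tz)-\mathcal H(z)\le t\,a(\Phi_tz),\qquad
\mathcal H(\Psi_tz)-\mathcal H(z)\le t\,b(\Psi_tz).
$$

*Proof.* Let $\Phi_tz=(u',w)$. By convexity,
$$
(1+t)f(u')\le\mathcal L(u,W(u'))+t\mathcal L(U(w),W(u'))\le f(u)+t\,c(u',w).
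$$
This is the first inequality. The second is symmetric. ∎

The two bounds are evaluated at different points, so (3) cannot be applied to them along a single trajectory. It can be applied to the *density* of a random iterate, since primal and dual steps both bring mass to every point.

Let a measure have density $\rho$, extended by zero outside $\mathcal Z$. Apply $\Psi_t$ with a step $t$ whose conditional density given the starting point $z$ is $\kappa(z,t)$. For fixed $u$, the map $\Psi_t$ is a homothety with ratio $1/(1+t)$. So the new density at $z$ is at most
$$
\int_0^\infty(1+t)^N\rho(z_t)\,\kappa(z_t,t)\,dt,\qquad z_t=\Psi_t^{-1}z. \tag{5}
$$
The same formula holds for $\Phi$. The next lemma shows that an exponential step turns a tilted Gibbs density into an untilted one.

**Lemma 2.** *Let $\theta,\Gamma>0$, $\nu\ge0$ and $\tau\in(0,\infty]$. Put $\gamma=\Gamma+N+1$ and $\pi=e^{-\mathcal H/\theta}$, and call $z$ **steep** if $b(z)>\theta\Gamma/2$. Suppose that a measure on $\mathcal Z$ has density at most*
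$$
\Big[\Big(1-\frac b{\theta\Gamma}\Big)_++\nu\Big]\pi .
$$
*Apply $\Psi_t$, where $t$ is an independent exponential variable of rate $\gamma$, conditioned on $t\le\tau$. Then the new density is at most*
$$
\frac{\gamma(1+2\nu)}{\Gamma(1-e^{-\gamma\tau})}\,\chi\pi,
$$
*where $\chi=e^{\tau b/\theta}$ at steep points and $\chi=1$ elsewhere. The same holds with $(\Phi,a)$ in place of $(\Psi,b)$.*

*Proof.* Fix $z\in\mathcal Z$. The point $z_t=\Psi_t^{-1}z$ is affine in $t$. Let $I$ be the interval of those $t\in[0,\tau]$ for which $z_t\in\mathcal Z$. On $I$ the function
$$
\varphi(t)=(\mathcal H(z)-\mathcal H(z_t))/\theta
$$
is continuous and concave, with $\varphi(0)=0$.

For $t<t'$ in $I$ we have $z_t=\Psi_{(t'-t)/(1+t)}z_{t'}$. Lemma 1 therefore gives
$$
\varphi(t')-\varphi(t)\le\frac{t'-t}{1+t}\,\frac{b(z_t)}\theta .
$$
It follows that $\varphi(t)\le t\,b(z)/\theta$, and that $(1+t)\varphi'(t)\le b(z_t)/\theta$ almost everywhere. The latter implies
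$$
\Big(1-\frac{b(z_t)}{\theta\Gamma}\Big)_+\le(1+t)\Big(1-\frac{\varphi'(t)}\Gamma\Big)_+ .
$$
Since $(1+t)^{N+1}e^{-\gamma t}\le e^{-\Gamma t}$, formula (5) bounds the new density at $z$ by
$$
\frac{\gamma\,\pi(z)}{\Gamma(1-e^{-\gamma\tau})}\int_I\big[(\Gamma-\varphi'(t))_++\nu\Gamma\big]e^{\varphi(t)-\Gamma t}\,dt .
$$

The first term in the bracket integrates to the total decrease of the unimodal function $e^{\varphi(t)-\Gamma t}$, which is at most its supremum. If $z$ is not steep, then $\varphi(t)\le\Gamma t/2$ and the whole integral is at most $1+2\nu$. If $z$ is steep, then $\varphi\le\tau b(z)/\theta$ on $I$ and the integral is at most $(1+\nu)\chi(z)$. ∎

A coin can produce the tilt that the lemma requires. Rescale the payoff so that $0\le\mathcal L\le1$. Then $|a|\le1$, $|b|\le1$ and $\mathcal H\le1$.

**Algorithm 1.** In round $k=1,2,\dots$, draw $t$ from the exponential distribution of rate $k/5+N+1$, and set
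$$
z^k=\begin{cases}\Phi_tz^{k-1}&\text{with probability }(2-a)/(4+\mathcal H),\\[2pt]
\Psi_tz^{k-1}&\text{with probability }(2-b)/(4+\mathcal H),\end{cases}
$$
where $a$, $b$ and $\mathcal H$ are evaluated at $z^{k-1}$.

The two probabilities sum to one by (3). Each round needs one new best response and three payoff evaluations.

**Theorem 1.** *Let Assumption 1 hold with $0\le\mathcal L\le1$, and let $z^0$ have density at most $e^D/|\mathcal Z|$. Put*
$$
G_k=k\,\mathcal H(z^k)+\sum_{j<k}\mathcal H(z^j).
$$
*Then Algorithm 1 satisfies*
$$
\mathbb E\,e^{G_k/10}\le e^D(k+1)^{5(N+1)} .
$$
*In particular, for $0<\alpha<1$, with probability at least $1-\alpha$ we have for all $k\ge1$*
$$
G_k\le(50N+70)\log(k+1)+10D+10\log(1/\alpha).
$$

*Proof.* Let $\rho_k$ be the density of the law of $z^k$ when each trajectory is given the weight $\exp\big(\frac1{10}\sum_{j<k}\mathcal H(z^j)\big)$. We claim that
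$$
\rho_k\le M_ke^{-k\mathcal H/10},\qquad M_k=\frac{e^D}{|\mathcal Z|}\prod_{j=1}^k\Big(1+\frac{5(N+1)}j\Big).
$$
This holds for $k=0$. For round $k$, take $\Gamma=k/5$ and $\theta=10/k$, so that $\theta\Gamma=2$ and no point is steep.

We have $e^{x/5}\le1+x/4$ on $[0,1]$. So, after including the new weight, the density before the move is
$$
e^{\mathcal H/10}\rho_{k-1}\le M_{k-1}e^{\mathcal H/5}\pi\le M_{k-1}(1+\mathcal H/4)\,\pi .
$$
The coin splits this into two parts, bounded by
$$
\tfrac12M_{k-1}(1-a/2)\pi\qquad\text{and}\qquad\tfrac12M_{k-1}(1-b/2)\pi .
$$
By Lemma 2 with $\nu=0$ and $\tau=\infty$, each part has density at most $\frac12M_{k-1}(\gamma/\Gamma)\pi$ after its move. Adding the two proves the claim.

Multiplying the claim by $e^{k\mathcal H/10}$ and integrating gives
$$
\mathbb E\,e^{G_k/10}\le e^D\binom{k+5N+5}{k}\le e^D(k+1)^{5(N+1)}.
$$
By Markov's inequality, the stated bound on $G_k$ fails with probability at most $\alpha/(k+1)^2$. A union bound finishes the proof. ∎

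Thus the last iterate has gap $O((N\log k+D)/k)$, and the gaps of the first $k$ iterates sum to $O(N\log k+D)$. No derivative or Lipschitz constant of $\mathcal L$ appears.

### 2.1 Affine invariance

Apply invertible affine maps to $\mathcal U$ and $\mathcal W$, and transport the payoff, the best responses and the initial law along with them. The quantities $a$, $b$ and $\mathcal H$ are differences of payoffs, so they do not change. Convex combinations commute with affine maps, and $D$ depends only on ratios of volumes. Hence the law of the sequence of gaps and our bound on it are both unchanged. The same will be true of Algorithm 2.

## 3 Composite optimization

Now consider
$$
\text{minimize}\quad f(y)=h(y)+g(y). \tag{6}
$$
Here $g$ is convex and continuous on a convex body $K\subset\mathbb R^n$, and infinite outside it. The function $h:\mathbb R^n\to\mathbb R$ is convex. We write $\nabla h$ and $\nabla g^*$ for Borel selections of subgradients.

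Let $\mathcal U=K$. Let $\mathcal W$ consist of the affine functions $w(y)=\beta-q^Ty$ that satisfy $-R\le w\le h$ on $K$. We take $R$ large enough that $\mathcal W$ is a convex body containing the tangent plane of $h$ at every point of $K$. Set
$$
\mathcal L(y,w)=g(y)+w(y).
$$
Then Assumption 1 holds with $N=n+1$. The best responses are $U(w)=\nabla g^*(q)$ and the tangent plane $W(y)$, so in the variables $(y,q)$ the flow of Section 2 is exactly (1). The gap $\mathcal H$ is a computable upper bound on $f(y)-\min f$.

We measure smoothness as follows.

**Assumption 2.** There are $C>0$ and $p\in[1,2]$ such that, for all $u,s\in\mathcal U$ and $\lambda\in[0,1]$,
$$
f((1-\lambda)u+\lambda s)\le(1-\lambda)f(u)+\lambda\mathcal L(s,W(u))+C\lambda^p .
$$

Since $g$ is convex, for problem (6) it suffices that
$$
h(y+\lambda(s-y))-h(y)-\lambda\nabla h(y)^T(s-y)\le C\lambda^p\qquad\text{for }y,s\in K. \tag{7}
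$$
For $p=2$ the best such $C$ is half the curvature constant of [3]. If $\nabla h$ is $L$-Lipschitz in any norm, then $C=L\operatorname{diam}(K)^2/2$ works.

Taking $s=U(w)$ and $\lambda=t/(1+t)$ in Assumption 2 gives
$$
\mathcal H(\Phi_tz)\le(1-\lambda)\mathcal H(z)-\lambda b(z)+C\lambda^p. \tag{8}
$$

### 3.1 Deterministic steps

Let $z^+=\Phi_t\Psi_tz$. When we combine Lemma 1 with (8), the terms in $b(\Psi_tz)$ cancel, leaving
$$
\mathcal H(z^+)\le(1-\lambda)\mathcal H(z)+C\lambda^p .
$$
This also holds for full steps, $\lambda=1$, because $b=0$ after a full dual step. With $\lambda_j=2/(j+2)$ for $j\ge0$, the successive gaps satisfy
$$
(j+1)(j+2)\mathcal H_{j+1}\le j(j+1)\mathcal H_j+4C(j+1)^{2-p}.
$$
Summing recovers the known rate [4, 5],
$$
\mathcal H_k\le4Ck^{1-p}. \tag{9}
$$
We use it to initialize the faster method.

### 3.2 Random steps

Algorithm 1 keeps $\theta\Gamma$ above the largest possible value of $|b|$, which forces $\theta$ to be of order $1/k$. To make $\theta$ smaller, we produce the tilt with a line search in place of a coin. Steep points can now occur, but at such points (8) guarantees a large decrease in the gap.

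We need one random point $\zeta\in\mathcal Z$ and a number $B\ge2$ such that
$$
\zeta\text{ has density at most }B^N/|\mathcal Z|,\qquad \max_{\mathcal Z}\mathcal H\le BC. \tag{10}
$$
Only $\log B$ enters the bounds. The appendix constructs $\zeta$ for problem (6) from any ball inside $K$.

Fix an integer $k_0\ge1$ with $k_0\ge48N\log(Bk_0)$. The smallest such integer is $O(N\log(BN))$. Define
$$
\Gamma_k=\frac k8,\qquad\eta_k=\frac{128\log k}k,\qquad\theta_k=\frac{C\eta_k^p}{\log k}.
$$

**Algorithm 2.** Take $k_0$ deterministic steps as in Section 3.1, reaching $\bar z$. Set $z^{k_0}=\bar z+(\zeta-\bar z)/(Bk_0)$. Then, for $k=k_0,k_0+1,\dots$:

1. Draw $t$ from the exponential distribution of rate $\Gamma_k+N+1$, conditioned on $t\le\eta_k/2$. Set $z=\Psi_tz^k$.
2. If $b(z)>\theta_k\Gamma_k/2$, set $z^{k+1}=\Phi_{\eta_k}z$.
3. Otherwise draw $E$ from the exponential distribution of rate $1$, and set $z^{k+1}=\Phi_tz$, where $t>0$ solves
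$$
(1+t)\mathcal H(\Phi_tz)-\mathcal H(z)+\theta_k\Gamma_kt=\theta_kE. \tag{11}
$$

The left side of (11) is continuous and convex in $t$, since its first term is a perspective of $\mathcal H$. It vanishes at $0$ and tends to infinity, so the solution exists and is unique.

For problem (6), an iteration costs one evaluation of $\nabla h$, one of $\nabla g^*$, and a line search on $f$. When $h$ is quadratic and $g$ is an indicator, (11) is a quadratic equation.

**Theorem 2.** *Under Assumptions 1 and 2 and condition (10), with probability at least $1-e^{-k_0/16}$, Algorithm 2 satisfies*
$$
\mathcal H(z^{k+1})\le\Big(36N+\frac{k_0}{4\log k}\Big)\,C\,\Big(\frac{128\log k}k\Big)^p\qquad\text{for all }k\ge k_0 .
$$

The proof is in the appendix. With the smallest $k_0$, the bound is $O(NC(\log k/k)^p)$ for $k\ge\max(k_0,B)$. The number of iterations needed to reach gap $\epsilon$ is
$$
\tilde O\big(N+(NC/\epsilon)^{1/p}\big).
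$$

## 4 A matching lower bound

We now show that no choice of queries and step lengths in (2) does better, even one made with full knowledge of the problem. The proof combines two classical obstructions. A combination of few vertices is far from the center of a simplex [3, 4], and short steps remove the weight of a bad point only slowly [7].

Let $n\ge2$, and let $K$ be the set of points within Euclidean distance $r=1/(4n)$ of the probability simplex in $\mathbb R^n$. Let $g$ be the indicator of $K$, with oracle
$$
\nabla g^*(q)=e_{i(q)}+r\,q/\|q\|_2,\qquad\nabla g^*(0)=e_1,
$$
where $i(q)$ is the first index of a largest entry of $q$. For $p\in[1,2]$ put
$$
y_\star=\Big(\frac1n+\frac r{\sqrt n}\Big)\mathbf 1,\qquad\sigma(y)=\mathbf 1^T(y_\star-y),\qquad h(y)=\|y-y_\star\|_p^p+\sigma(y).
$$
We have $\sigma\ge0$ on $K$, so $y_\star$ is optimal and the optimal value is $0$.

The linearization error of $|x|^p$ over an increment $v$ is at most $2|v|^p$, and $K$ has $\ell_p$-diameter at most $5/2$. So (7) holds with $C=13$ for every $n$.

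**Theorem 3.** *Let $(y^k)$ be any sequence of the form (2) for this problem, starting at an interior point of $K$ or at an oracle answer. Put $\delta_k=h(y^k)$. Then*
$$
\limsup_{k\to\infty}k^p\delta_k\ge n/24^p .
$$
*Moreover, if $\delta_k\to0$, then*
$$
\sum_{j\le k}\delta_j^{1/p}\ge\frac{n^{1/p}}{24}\log k-O(1),
$$
*where the $O(1)$ term may depend on the sequence but not on $k$.*

*Proof.* A sequence violating the first claim would tend to zero and violate the second. So assume that $\delta_k\to0$, and write $S_k=\sum_{j\le k}\delta_j^{1/p}$.

*Small errors force short steps.* Let $m=\lfloor n/2\rfloor\ge n/3$ and $\Lambda_k=1-\prod_{j=k}^{k+m-1}(1-\lambda_j)$. Then
$$
y^{k+m}=(1-\Lambda_k)y^k+\Lambda_k\bar s,
$$
where $\bar s$ is a convex combination of $m$ oracle answers. At least $n/2$ coordinates of $\bar s$ are at most $1/(4n)$, while every coordinate of $y_\star$ is at least $1/n$. Hence $\|\bar s-y_\star\|_p\ge\frac38n^{1/p-1}$. Since $\|y^j-y_\star\|_p\le\delta_j^{1/p}$, the triangle inequality gives
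$$
\Lambda_k\le\tfrac83n^{1-1/p}\big(\delta_k^{1/p}+\delta_{k+m}^{1/p}\big).
$$

In particular, there is $k_1$ such that $\Lambda_k\le1/2$ for all $k\ge k_1$. Put $t_j=-\log(1-\lambda_j)$ for $j\ge k_1$. Then for $k\ge k_1$,
$$
\sum_{j=k}^{k+m-1}t_j=-\log(1-\Lambda_k)\le\tfrac32\Lambda_k\le4n^{1-1/p}\big(\delta_k^{1/p}+\delta_{k+m}^{1/p}\big).
$$
Sum this over $k_1\le k\le l-m$. All but at most $2m$ of the terms $t_{k_1},\dots,t_{l-1}$ are counted $m$ times, and each term is at most $\log2$. With $\mu=24n^{-1/p}$, we obtain
$$
\sum_{j=k_1}^{l-1}t_j\le\mu S_l+n. \tag{12}
$$

*Short steps force large errors.* The only oracle answer with $\sigma=0$ is $s_0=e_1+r\mathbf 1/\sqrt n$, and $\sigma>0$ in the interior of $K$. So $\sigma(y^k)=0$ implies $y^k=s_0$. Since $s_0\ne y_\star$, we may increase $k_1$ so that $\sigma(y^{k_1})>0$.

We have $\sigma(y^{j+1})\ge(1-\lambda_j)\sigma(y^j)$. So (12) gives a constant $c_0>0$ with
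$$
\delta_l\ge\sigma(y^l)\ge c_0e^{-\mu S_l}.
$$
For large $l$ we have $\delta_l\le1$, and therefore $c_0e^{-\mu S_l}\le S_l-S_{l-1}\le1$. It follows that
$$
e^{\mu S_l}-e^{\mu S_{l-1}}\ge\mu e^{\mu S_{l-1}}(S_l-S_{l-1})\ge\mu e^{-\mu}c_0 .
$$
Thus $e^{\mu S_l}$ grows at least linearly in $l$, which is the second claim. ∎

For $p=1$ this problem is the game $\mathcal L(y,v)=(v-\mathbf 1)^T(y-y_\star)$ on $K\times[-1,1]^n$. Its payoffs lie in $[-5,5]$, and its duality gap is at least $h(y)$. Every convergent averaging method therefore accumulates a total gap of $\Omega(n\log k)$ in this game. Theorem 1 matches this up to an absolute constant.

Theorem 3 concerns guarantees that hold at every sufficiently large iteration. It does not bound the best iterate of a method tuned to a single horizon, or methods that store past oracle answers and reweight them.

## 5 Connection to other methods

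### 5.1 Fictitious play

For an $n\times n$ matrix game, take $\mathcal U$ and $\mathcal W$ to be simplices in their affine hulls. Draw $z^0$ uniformly, so that $D=0$.

Fictitious play moves both players a distance of order $1/k$ toward their best responses, and its gap can decay as slowly as $k^{-1/n}$ [14]. Algorithm 1 moves one player by a random distance of the same order, and favors the player whose best response does well against the opponent's best response. With these changes the exponent is $1$ for every $n$.

Each round reads one row or one column of the matrix. The total work to reach gap $\epsilon$ is thus $O(n^2\epsilon^{-1}\log(n/\epsilon))$. Up to the logarithm, this is the bound for mirror prox [27] on a dense matrix.

### 5.2 Frank–Wolfe

When $g$ is an indicator, Algorithm 2 calls the linear optimization oracle on a running average of gradients and then takes a Frank–Wolfe step. For smooth $h$ it needs $\tilde O(n+\sqrt{nC/\epsilon})$ calls, against the classical $O(C/\epsilon)$. Up to logarithms, the improvement begins at $C/\epsilon\approx n$, which is where the lower bounds of [3, 4] stop applying. For an objective $h(Ay)$ we may work on the set $AK$, which replaces $n$ by the rank of $A$.

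Algorithm 1 also gives a Frank–Wolfe method for the saddle point problem
$$
\min_{x\in X}\max_{y\in Y}\ \phi(x)+x^TAy-\psi(y),
$$
where $X,Y$ are convex bodies and $\phi,\psi$ are finite convex functions. Let the minimizer hold $x$ and an affine minorant $v$ of $\psi$. Let the maximizer hold $y$ and an affine minorant $w$ of $\phi$. The minorants range over convex bodies as in Section 3, and the payoff is $w(x)+x^TAy-v(y)$.

A best response in this game consists of one linear optimization and one tangent plane. The gap of this game is an upper bound on the original gap. Theorem 1 therefore gives the rate $O(N\log k/k)$, in units of the payoff range, with no smoothness or strong convexity.

## 6 Conclusion

We gave two affine invariant discretizations of Hamiltonian descent and analyzed them by bounding the law of the iterate by a Gibbs density. Their error is the error of a single step multiplied by the dimension, up to logarithms, and no averaging method can improve on this.

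We have not optimized the constants or tested the methods numerically. Algorithm 2 assumes that $C$ and $p$ are known and that (11) is solved exactly. It remains open whether the logarithmic factors in the last-iterate bounds are necessary.

## Appendix

### Proof of Theorem 2

The inequality $k_0\ge48\log(2k_0)$ forces $k_0>300$. Hence $k_0\ge48N\log600\ge300N$. For $k\ge k_0$ put
$$
\pi_k=e^{-\mathcal H/\theta_k},\qquad r_k=\frac{k_0}4+36N\log\frac{k+1}{k_0}.
$$
Since $\log x\le x-1$, we have $r_k\le k/2=4\Gamma_k$.

Say that iteration $k$ *fails* if $\mathcal H(z^{k+1})>\theta_kr_k$. If no iteration fails, then the bound of the theorem holds. Let $\rho_k$ be the density of the law of $z^k$ restricted to the event that no earlier iteration has failed. We prove by induction that
$$
\rho_k\le M_k\Big[\Big(1-\frac b{\theta_k\Gamma_k}\Big)_++\frac3k\Big]\pi_k,\qquad
M_k=\frac{e^{k_0/8}}{|\mathcal Z|}\Big(\frac k{k_0}\Big)^{34N}. \tag{13}
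$$

**Initialization.** By (9), (10) and convexity,
$$
\mathcal H(z^{k_0})\le4Ck_0^{1-p}+C/k_0\le5Ck_0^{1-p}.
$$
As $\theta_{k_0}\ge128Ck_0^{-p}$, we have $\pi_{k_0}\ge e^{-5k_0/128}$ on the support of $z^{k_0}$. The density of $z^{k_0}$ is at most $B^N(Bk_0)^{2N}/|\mathcal Z|$. So (13) holds at $k_0$, because
$$
k_0B^N(Bk_0)^{2N}e^{5k_0/128}\le(Bk_0)^{3N}e^{5k_0/128}\le e^{k_0/8}.
$$

Now assume (13) at $k$. We drop the index $k$ from $\theta,\Gamma,\eta,\pi$, and put $\gamma=\Gamma+N+1$.

**The dual step.** Apply Lemma 2 with $\nu=3/k$ and $\tau=\eta/2$. After step 1 the density is at most $M'\chi\pi$, where
$$
M'=M_k\,\frac{\gamma(1+6/k)}{\Gamma(1-e^{-\gamma\eta/2})}.
$$
The steep points are exactly those sent to step 2.

We have $\gamma/\Gamma\le e^{16N/k}$ and $1+6/k\le e^{6/k}$. Since $e^{-\gamma\eta/2}\le k^{-8}$, we have $(1-e^{-\gamma\eta/2})^{-1}\le e^{1/k}$. Since $k\ge300N$, we have $(1-N/\Gamma)^{-1}\le e^{9N/k}$. Together these give
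$$
\frac{M'}{1-N/\Gamma}\le M_ke^{32N/k}\le M_k(1+1/k)^{34N}=M_{k+1}. \tag{14}
$$

**The line search.** For a starting point $z$ that is not steep, let
$$
R_z(t)=\Gamma t+\frac{(1+t)\mathcal H(\Phi_tz)-\mathcal H(z)}\theta .
$$
The solution of $R_z(t)=E$ has density $R_z'(t)e^{-R_z(t)}$ on $\{R_z>0\}$, where we use the left derivative.

Write $z'=\Phi_tz$. For $t'<t$, equation (4), Lemma 1 and (3) give
$$
(1+t)\mathcal H(z')-(1+t')\mathcal H(\Phi_{t'}z)\le(t-t')\big(\mathcal H(z')+a(z')\big)=-(t-t')\,b(z').
$$
Hence $R_z'(t)\le\Gamma-b(z')/\theta$. Also, by the definition of $R_z$,
$$
\pi(z)e^{-R_z(t)}=\pi(z')\,e^{-(\Gamma+\mathcal H(z')/\theta)t}.
$$
Insert these two facts into (5), and use $(1+t)^N\le e^{Nt}$. The density contributed by step 3 is then at most
$$
M'\,\frac{(\Gamma-b/\theta)_+}{\Gamma-N+\mathcal H/\theta}\,\pi
\le M_{k+1}\Big(1-\frac b{\theta\Gamma}\Big)_+\frac\pi{1+x},\qquad x=\frac{\mathcal H}{\theta\Gamma}, \tag{15}
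$$
where the inequality follows from (14).

**Steep points.** Let $z$ be steep and $z'=\Phi_\eta z$. Multiplying (8) by $1+\eta$ gives
$$
(1+\eta)\mathcal H(z')\le\mathcal H(z)-\eta b(z)+C\eta^p .
$$
We have $C\eta^p=\theta\log k$ and $\eta b(z)/(2\theta)\ge\eta\Gamma/4=4\log k$. Therefore
$$
\chi(z)\pi(z)=\exp\Big(\frac{\eta b(z)/2-\mathcal H(z)}\theta\Big)\le k^{-3}\,\pi(z')^{1+\eta}.
$$
The map $\Phi_\eta$ multiplies densities by at most $(1+\eta)^N\le e^{N\eta}\le k$. So the density contributed by step 2 is at most
$$
M_{k+1}\,k^{-2}\,\pi^{1+\eta}. \tag{16}
$$

**Changing the parameters.** We have $\theta_k/\theta_{k+1}\le(1+1/k)^p\le1+3/k$, so $\pi^{1+3/k}\le\pi_{k+1}$. Since $\eta\ge3/k$, we may replace $\pi^{1+\eta}$ by $\pi_{k+1}$ in (16).

Where iteration $k$ does not fail, $x\le r_k/\Gamma\le4$. On $[0,4]$ we have $e^{3x/8}\le1+x$. So at these points
$$
\frac\pi{1+x}\le\pi e^{-3x/8}=\pi^{1+3/k}\le\pi_{k+1}.
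$$

The product $\theta_k\Gamma_k$ is a constant multiple of $(\log k/k)^{p-1}$. The ratio $\theta_{k+1}\Gamma_{k+1}/(\theta_k\Gamma_k)$ therefore lies in $[k/(k+1),1]$. For every real $b$, this implies
$$
\Big(1-\frac b{\theta_k\Gamma_k}\Big)_+\le\Big(1-\frac b{\theta_{k+1}\Gamma_{k+1}}\Big)_++\frac1{k+1}.
$$
Adding (15) and (16), and using $1/(k+1)+k^{-2}\le3/(k+1)$, proves (13) at $k+1$.

**The probability of failure.** In step 3, equation (11) gives $\mathcal H(z^{k+1})\le\mathcal H(z)+\theta E$. Also $\Pr(E>v)\le e^{-v}$ for every real $v$. So the probability that the first failure occurs in step 3 of iteration $k$ is at most
$$
M'\int_{\mathcal Z}\pi(z)\,e^{-r_k+\mathcal H(z)/\theta}\,dz\le M_{k+1}|\mathcal Z|e^{-r_k}.
$$
By (16), the same bound holds for step 2. The total probability of failure is therefore at most
$$
2\sum_{k\ge k_0}M_{k+1}|\mathcal Z|e^{-r_k}
=2e^{-k_0/8}\sum_{k\ge k_0}\Big(\frac{k_0}{k+1}\Big)^{2N}
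\le2k_0e^{-k_0/8}\le e^{-k_0/16}.\qquad∎
$$

### A random starting point for problem (6)

Suppose that $K$ has Euclidean diameter at most $\Delta$ and contains the ball of radius $r$ about $y_0$. Suppose also that, on $K$, we have $\|\nabla h\|_2\le G$ and $g$ varies by at most $G\Delta$. Let $\mathcal W$ consist of the affine functions $w$ with $h(y_0)-4G\Delta\le w\le h$ on $K$. This set contains the tangent plane at every point of $K$.

Draw $\zeta=(y,w)$ from three independent uniform variables:

- the point $y$, in the given ball;
- the slope of $w$, in the ball of radius $G$;
- the value $w(y_0)$, in $[h(y_0)-3G\Delta,\;h(y_0)-2G\Delta]$.

Then $\zeta\in\mathcal Z$. On $K$, all members of $\mathcal W$ take values in a common interval of length $5G\Delta$, so their slopes have norm at most $5G\Delta/(2r)$. The density of $\zeta$ is thus at most
$$
5\,(\Delta/r)^n\,\big(5\Delta/(2r)\big)^n\big/|\mathcal Z| .
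$$
Moreover $\mathcal H\le6G\Delta$ on $\mathcal Z$. Hence (10) holds with $B=\max\{5\Delta^2/r^2,\;6G\Delta/C\}$.
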